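# Online Convex Programming Against Contractions in Every Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online algorithm has low regret if no single feasible point would have done much better. A stronger demand is that no rule, applied to the algorithm's own choices, would have done much better. For arbitrary rules this takes a number of rounds exponential in the dimension or in a power of the inverse accuracy. In this paper we consider all rules that contract a given norm by a factor $L<1$. We give a deterministic algorithm whose normalized average regret against these rules after $M^H$ rounds is at most $(L+\gamma)^H$. Here $\gamma$ is the ordinary average regret that mirror descent guarantees after $M$ rounds.

It follows that every Banach space in which ordinary regret can be made to vanish admits a polynomial, dimension-free rate against all contractions. For fixed $L$ and a wide range of $\epsilon$, accuracy $\epsilon$ takes $(\log N)^{\Theta(\log 1/\epsilon)}$ rounds with $N$ experts, and $n^{\Theta(\log 1/\epsilon)}$ rounds for the worst norm in dimension $n$. We prove both matching lower bounds.

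**Keywords:** online algorithms, swap regret, mirror descent, repeated games

## 1 Introduction

Suppose that the manager of a power company commits to a production plan every morning, before the day's prices are known. At the end of the year an auditor reviews her decisions. The auditor might point to one plan that she should have used every day. A more searching auditor would propose a correction: whenever you chose $x$, you should have chosen $\phi(x)$. Against which corrections can the manager protect herself?

Zinkevich [26] showed that gradient descent protects her against constant corrections, at a rate that does not depend on the dimension. At the other extreme are arbitrary corrections, which define swap regret. Suppose $M$ rounds suffice for ordinary average regret $\epsilon$. Then $M^{O(1/\epsilon)}$ rounds suffice for average swap regret $O(\epsilon)$ [7, 19], and in high dimension no polynomial bound is possible [7, 9, 19].

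Which classes between these extremes can be learned quickly is a central question of the area [5, 8]. The published answers require special structure. Either the class has few parameters, as linear maps do [8, 25], or the displacement $x-\phi(x)$ comes from a potential [1, 5, 21].

Here we require only that the correction bring any two plans closer together by a factor $L<1$. It may be nonlinear, and it may rotate the feasible set. Distance may be measured in any norm, so we also take up the question about non-Euclidean geometry with which [26] closes. We show that for such corrections the bound $M^{O(1/\epsilon)}$ can be replaced by

$$M_0^{\,O(\log 1/\epsilon)},$$

where $M_0$ is the number of rounds that mirror descent needs to reach a *constant* accuracy depending on $L$. Section 2.1 contains this theorem and its proof.

The theorem has three consequences. First, contractions can be learned at a polynomial rate in exactly those spaces where constants can be learned at all (Section 2.3). Second, a player in a repeated game can approximate the best swap payoff within a factor $1-\kappa$, with an exponentially smaller dependence on the additive error than exact swap regret permits (Section 3). Third, together with the lower bounds of Section 4, it determines the number of rounds needed, up to a constant in the exponent, for experts and for general norms. Earlier work is discussed in Section 5.

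## 2 Regret Against Contractions

Let $X$ be a reflexive real Banach space. The main example is $\mathbb R^n$ with an arbitrary norm $\|\cdot\|$. We write $\|\cdot\|_*$ for the dual norm and $g\cdot x$ for the value of a functional $g$ at $x$. In round $t$ the algorithm chooses $x^t$ in a feasible set $F\subseteq X$, and then a convex cost $c^t:F\to\mathbb R$ is revealed.

**Definition 1** *A map $\phi:F\to F$ is an **$L$-deviation** if $\|\phi(x)-\phi(x')\|\le L\|x-x'\|$ for all $x,x'\in F$. The **$L$-regret** of an algorithm is*

$$R_L(T)=\sup_{\phi}\ \sum_{t=1}^T\Big(c^t(x^t)-c^t(\phi(x^t))\Big),$$

*where $\phi$ ranges over all $L$-deviations.*

Ordinary regret is the case $L=0$. For $L>0$, gradient descent can fail whatever its learning rates. Let $F$ be the Euclidean unit disc, let $J$ be rotation by a right angle, start on the boundary, and let $c^t(x)=(Jx^t)\cdot x$. The iterates stay on the boundary and have cost zero. The deviation $-LJ$ has cost $-L$ in every round.

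Fix $q\ge2$ and let $p=q/(q-1)$. Put $\rho(x)=\|x\|^q/q$ and $\rho^*(s)=\|s\|_*^p/p$. For $\lambda>0$, Young's inequality gives

$$s\cdot x\le\lambda\rho(x)+\lambda^{1-p}\rho^*(s),\tag{1}$$

with equality when $s\in\lambda\,\partial\rho(x)$.

**Definition 2** *A continuous convex function $\psi:X\to\mathbb R$ is a **$(q,K)$-regularizer** if $0\le\psi\le K^q\rho$ and, for all $x,x'\in X$ and $\xi\in\partial\psi(x)$,*

$$\psi(x')\ge\psi(x)+\xi\cdot(x'-x)+\rho(x'-x).$$

We work under three assumptions:

1. $F$ is nonempty, closed and convex, with diameter at most $D$.
2. After round $t$ the algorithm receives a subgradient $g^t$ of $c^t$ at $x^t$, and $\|g^t\|_*\le G$.
3. The norm has a $(q,K)$-regularizer $\psi$.

The third assumption is the usual one for mirror descent, whose average regret after $M$ rounds is then of order $DG\cdot KM^{-1/q}$. Section 2.3 shows that it is the right assumption here.

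Given $0<L<1$ and integers $M\ge2$ and $H\ge0$, define

$$\gamma=KM^{-1/q},\qquad r=L+\gamma,\qquad\beta=\frac1{L\gamma^{q-1}},\qquad\mu_j=\frac{G\,r^{qj}}{(r^HD)^{q-1}},\qquad\lambda_j=\frac{L\mu_j}{r}.$$

**Algorithm 1 (Nested Lazy Projection)** *Call $\mathrm{Run}(H,y)$ for any $y\in F$. The procedure $\mathrm{Run}(j,y)$ plays $M^j$ rounds and returns a functional.*

*If $j=0$, play $y$ and return the subgradient received. Otherwise:*

1. *For $i=1,\dots,M$, compute*
$$y_i=\operatorname*{argmin}_{z\in F}\ \sum_{k<i}s_k\cdot z+\lambda_j\Big(i\,\rho(z-y)+\beta\,\psi(z-y)\Big),$$
*and let $s_i=\mathrm{Run}(j-1,y_i)$.*
2. *Let $\bar s=\frac1M\sum_is_i$, and let $\bar z$ minimize $\bar s\cdot z+\mu_j\rho(z-y)$ over $z\in F$. Return an $s$ such that*
$$-s\in\mu_j\,\partial\rho(\bar z-y)\qquad\text{and}\qquad(\bar s-s)\cdot(u-\bar z)\ge0\ \text{ for all }u\in F.\tag{2}$$

The minimizers exist because $F$ is weakly compact. Condition (2) is the optimality condition for $\bar z$, so a suitable $s$ exists. In $T=M^H$ rounds the algorithm solves at most $3T$ convex programs over $F$, and it stores $O(H)$ vectors.

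The steps are familiar when the norm is Euclidean and $\psi=\rho$. With $P$ the projection onto $F$,

$$y_i=P\Big(y-\frac{\sum_{k<i}s_k}{\lambda_j(i+\beta)}\Big),\qquad s=\mu_j\Big(y-P\big(y-\bar s/\mu_j\big)\Big).$$

Thus each level runs a form of Lazy Projection [26], anchored at the point it receives from the level above. When it finishes, it reports how hard it is pulling on its anchor. The level above treats this pull as its own gradient.

### 2.1 Bounding the Regret

**Theorem 1** *For $T=M^H$, Nested Lazy Projection satisfies*

$$R_L(T)\le DG\,T\,\big(L+KM^{-1/q}\big)^H.$$

*The same bound holds for $\sum_tg^t\cdot(x^t-\phi(x^t))$, for every $L$-deviation $\phi$.*

Each level multiplies the average regret by $L+\gamma$. The term $\gamma$ is the price of learning within a level. The term $L$ appears because a level that moves away from its anchor lets the deviation move too, but only $L$ times as far.

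We first analyze a single call. The lemma holds for arbitrary functionals $s_1,\dots,s_M$.

**Lemma 1** *Consider a call $\mathrm{Run}(j,y)$ with $j\ge1$, and write $\lambda=\lambda_j$ and $\mu=\mu_j$. For every $u\in F$,*

$$\frac1M\sum_{i=1}^M\Big(s_i\cdot(y_i-u)+\lambda\rho(y_i-y)-(\lambda\beta)^{1-p}\rho^*(s_i)\Big)\le s\cdot(y-u)-\mu^{1-p}\rho^*(s).$$

**Proof:** For $0\le i\le M$ define

$$\Lambda_i(z)=\sum_{k\le i}s_k\cdot z+\lambda\big(i\,\rho(z-y)+\beta\,\psi(z-y)\big),\qquad m_i=\min_{z\in F}\Lambda_i(z).$$

Since $y\in F$, we have $m_0=0$. The point $y_i$ minimizes $\Lambda_{i-1}(z)+\lambda\rho(z-y)$ over $F$. This function is $\lambda\beta\psi(z-y)$ plus a convex function. By Definition 2 and the optimality of $y_i$, every $z\in F$ satisfies

$$\Lambda_{i-1}(z)+\lambda\rho(z-y)\ge m_{i-1}+\lambda\rho(y_i-y)+\lambda\beta\,\rho(z-y_i).$$

Add $s_i\cdot z=s_i\cdot y_i+s_i\cdot(z-y_i)$ to both sides, apply (1), and minimize over $z$:

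$$m_i\ge m_{i-1}+\lambda\rho(y_i-y)+s_i\cdot y_i-(\lambda\beta)^{1-p}\rho^*(s_i).\tag{3}$$

Next, $\beta K^q=M\gamma/L$, so $\lambda(M+\beta K^q)=M\mu$. Using $\psi\le K^q\rho$, and then (2) with the equality case of (1),

$$\begin{aligned}\frac{m_M}{M}&\le\bar s\cdot\bar z+\mu\rho(\bar z-y)\\&=(\bar s-s)\cdot\bar z+s\cdot y-\mu^{1-p}\rho^*(s)\\&\le\bar s\cdot u+s\cdot(y-u)-\mu^{1-p}\rho^*(s).\end{aligned}$$

Sum (3) over $i$, divide by $M$, and subtract $\bar s\cdot u$. ∎

**Proof (of Theorem 1):** By convexity it suffices to bound $\sum_tg^t\cdot(x^t-\phi(x^t))$. Fix an $L$-deviation $\phi$. To a call $\mathrm{Run}(j,y)$ that returns $s$, assign the potential

$$V=s\cdot(y-\phi(y))-\mu_j^{1-p}\rho^*(s).$$

We claim that for $j\ge1$, the potential of a call is at least the average potential of the $M$ calls that it makes.

The contraction property and (1) give

$$s_i\cdot(\phi(y)-\phi(y_i))\le L\|s_i\|_*\|y_i-y\|\le\lambda_j\rho(y_i-y)+L^p\lambda_j^{1-p}\rho^*(s_i).$$

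Combining this with Lemma 1 at $u=\phi(y)$,

$$\frac1M\sum_{i=1}^M\Big(s_i\cdot(y_i-\phi(y_i))-\big(L^p+\beta^{1-p}\big)\lambda_j^{1-p}\rho^*(s_i)\Big)\le V.$$

Because $(p-1)(q-1)=1$, we have $\beta^{1-p}=L^{p-1}\gamma$. Therefore

$$\big(L^p+\beta^{1-p}\big)\lambda_j^{1-p}=L^{p-1}r\,\Big(\frac{L\mu_j}r\Big)^{1-p}=r^p\mu_j^{1-p}=\mu_{j-1}^{1-p}.$$

The left side above is thus the average potential of the $M$ calls, which proves the claim.

Apply the claim at every level. The calls with $j=0$ have $y=x^t$ and $s=g^t$. By (1), the potential of the top call is at most $\mu_HD^q/q$. Hence

$$\frac1T\sum_{t=1}^Tg^t\cdot(x^t-\phi(x^t))\le\frac{\mu_HD^q}q+\frac{\mu_0^{1-p}G^p}p=DG\,r^H\Big(\frac1q+\frac1p\Big).$$

The last factor equals one. ∎

### 2.2 Rates for Particular Norms

**Corollary 1** *Let $M=\lceil(2K/(1-L))^q\rceil$ and $c=(1-L)/(2\ln M)$. For every horizon $T$, there is a deterministic algorithm with*

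$$R_L(T)\le4DG\,T^{1-c}.$$

**Proof:** Here $r\le(1+L)/2$. Let $H=\lfloor\log_MT\rfloor$, and restart Algorithm 1 every $M^H$ rounds. Pad the last block with zero costs, so that there are at most $2T$ rounds in all. Theorem 1 bounds the regret by $2DGT\big(\frac{1+L}2\big)^H$. This is at most $4DGT^{1-c}$, since $\ln\frac2{1+L}\ge\frac{1-L}2$. ∎

Thus average $L$-regret $\epsilon DG$, for $\epsilon\le1/2$, is reached within

$$\Big(\frac{2K}{1-L}\Big)^{O(q\log(1/\epsilon)/(1-L))}\tag{4}$$

rounds. The following regularizers are standard.

| Norm | $q$ | $K$ | Rounds for fixed $L$ |
|---|---|---|---|
| $\ell_a$ or Schatten-$a$, $1<a\le2$ | $2$ | $(a-1)^{-1/2}$ | $\mathrm{poly}(1/\epsilon)$ |
| $\ell_a$ or Schatten-$a$, $2\le a<\infty$ | $a$ | $2$ | $\mathrm{poly}(1/\epsilon)$ |
| $\ell_1^N$, or the $N\times N$ trace norm, $N\ge3$ | $2$ | $e\sqrt{\ln N}$ | $(\log N)^{O(\log1/\epsilon)}$ |
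| any norm on $\mathbb R^n$ | $2$ | $\sqrt n$ | $n^{O(\log1/\epsilon)}$ |

The first two rows take $\psi$ proportional to $\|x\|^q$ and use the uniform convexity inequalities in [3]. The third takes $\psi(x)=\frac12e^2\ln N\,\|x\|_a^2$ with $a=1+1/\ln N$. The last takes half the squared Euclidean norm given by John's ellipsoid.

### 2.3 The Spaces in Which Contractions Can Be Learned

A Banach space is **superreflexive** if it has an equivalent uniformly convex norm. This property is known to govern ordinary regret [22]. It governs contractions as well, and for deterministic algorithms the threshold $L=1$ cannot be passed.

**Theorem 2** *Let $X$ be an infinite-dimensional Banach space with unit ball $B$, and let $G=1$.*

1. *Suppose $X$ is superreflexive. For every $L<1$ there is a $c>0$ such that, on every bounded closed convex set, a deterministic algorithm has $R_L(T)=O(T^{1-c})$. For $L=1$, a deterministic algorithm has $R_1(T)=O\big(T(\log\log T)^2/\log T\big)$.*
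2. *If $X$ is not superreflexive, every algorithm on $B$ can be forced to have $\mathbf E[R_0(T)]\ge T/4$.*
3. *If $L>1$, every deterministic algorithm on $B$ can be forced to have $R_L(T)=\Omega(T)$.*

Parts 2 and 3 follow quickly from classical results. Appendix A gives the details.

## 3 Repeated Games

### 3.1 A Fraction of the Best Swap Payoff

A player has $N\ge3$ actions. In round $t$ she chooses a distribution $x^t$ over them, and then sees a utility vector $u^t\in[0,1]^N$. We compare three totals:

$$U=\sum_tu^t\cdot x^t,\qquad U_{\rm fix}=\max_a\sum_tu^t_a,\qquad U_{\rm swap}=\max_{f:[N]\to[N]}\sum_t\sum_ax^t_a\,u^t_{f(a)}.$$

Her swap regret is $U_{\rm swap}-U$.

**Theorem 3** *There is a constant $C$ such that, for $\kappa,\epsilon\in(0,1/2]$ and $T\ge(\ln N/\kappa)^{C\ln(1/\epsilon)/\kappa}$, Nested Lazy Projection guarantees*

$$U\ge(1-\kappa)U_{\rm swap}+\kappa U_{\rm fix}-\epsilon T.$$

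**Proof:** Use the $\ell_1$ norm on the simplex and the costs $c^t(x)=-u^t\cdot x$, so that $D=2$ and $G=1$. A function $f:[N]\to[N]$ acts on the simplex as a stochastic matrix $S$, which does not increase $\ell_1$ distances. For any vertex $e_a$, the map $x\mapsto(1-\kappa)Sx+\kappa e_a$ is therefore a $(1-\kappa)$-deviation. Choose the best $f$ and $a$, and apply (4). ∎

The theorem can be read in two ways. Since $U_{\rm fix}\ge0$, the player earns a $1-\kappa$ fraction of the best swap payoff, up to $\epsilon T$. Rearranging instead gives

$$U_{\rm swap}-U\le\frac{\kappa}{1-\kappa}\,(U-U_{\rm fix})+2\epsilon T.$$

So she can have large swap regret only when she beats every fixed action by a large margin.

Suppose all players use the algorithm on their expected utility vectors. Then the average of their product distributions is a correlated equilibrium up to the factor $1-\kappa$ and the additive error $\epsilon$. The number of rounds does not depend on the number of players.

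In an extensive-form game with $m$ nodes we have $N\le2^m$. For fixed $\kappa$, therefore, $m^{O(\log1/\epsilon)}$ rounds suffice, although each round takes time polynomial in $N$. With $\kappa=0$, an adversary can force $\exp(\Omega(\min\{m^{1/14},\epsilon^{-1/6}\}))$ rounds [9].

### 3.2 Actions in a Metric Space

Linear structure on the actions is not needed. Let them be $N\ge3$ points of any metric space $(A,d)$ of diameter $D$. Let each cost be an arbitrary $G$-Lipschitz function on $A$, and charge the player her expected cost.

Call a Markov kernel $S$ on $A$ **$L$-contracting** if the transportation distance between $S(a,\cdot)$ and $S(b,\cdot)$ is at most $L\,d(a,b)$ for all $a,b$. These are the kernels of coarse Ricci curvature at least $1-L$ [18]. They include all $L$-Lipschitz maps from $A$ to itself.

**Theorem 4** *There is a constant $C$ such that, for every such metric and all $\kappa,\epsilon\in(0,1/2]$, the player can guarantee regret at most $\epsilon DGT$ against all $(1-\kappa)$-contracting kernels whenever $T\ge(\ln N/\kappa)^{C\ln(1/\epsilon)/\kappa}$.*

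Appendix B constructs the regularizer that this requires.

## 4 Lower Bounds

The bound (4) is polynomial in $1/\epsilon$, but its degree grows like $\log K$. We now show that this growth is necessary, even for randomized algorithms facing an oblivious environment. By the **number of rounds needed** we mean the least $T$ at which some algorithm guarantees $\mathbf E[R_L(T)]\le\epsilon T$.

### 4.1 Experts

**Theorem 5** *Let $0<L<1$. Let $M\ge2$, $H\ge1$ and $A\ge\max\{2,1/L\}$ be integers, and put $\theta=L(1-1/A)$. Suppose $N\ge M^HA^M$ and $T\le M^H$. For every randomized algorithm on the simplex with the $\ell_1$ norm, there is a sequence of utility vectors in $[0,1]^N$ on which*

$$\mathbf E[R_L(T)]\ge(1-L)\,\theta^{H-1}\,T.$$

The idea is that an expert who is doing well reveals the current time. A deviation can then replace it by a specialist for that period of time.

**Proof:** Identify the rounds, in order, with the leaves of a complete $M$-ary tree of height $H$. There is an expert $(v,\sigma)$ for each internal node $v$ and each string $\sigma\in[A]^M$. Any remaining experts always have utility zero.

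Draw an independent uniform secret $\sigma_v\in[A]^M$ for every internal node. Call $(v,\sigma_v)$ the *champion* of $v$. If $v$ has height $j$, put $w_v=\theta^{j-1}$.

Suppose round $t$ lies under the $i$th child of $v$. Then expert $(v,\sigma)$ has utility $w_v$ if the first $i$ symbols of $\sigma$ agree with $\sigma_v$. All other utilities are zero. In particular, the champion of $v$ earns $w_v$ in every round under $v$.

For a vector $\xi$ indexed by experts, let $a_{v,i}(\xi)$ be its total mass on the experts $(v,\sigma)$ whose first $i$ symbols agree with $\sigma_v$. Here $0\le i\le M$, and we set $a_{v,M+1}=0$.

Define a stochastic matrix $S$ as follows.

1. If $v$ has height one, send $(v,\sigma)$ to the champion of $v$.
2. If $v$ has greater height, and the longest common prefix of $\sigma$ and $\sigma_v$ has length $i\ge1$, send $(v,\sigma)$ to the champion of the $i$th child of $v$.
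3. Send every other expert to the champion of the root.

Let $\pi_b(\xi)$ be the mass that the first two rules send to the champion of an internal node $b$. It consists of the term $a_{v,i}-a_{v,i+1}$ if $b$ is the $i$th child of $v$, and the term $a_{b,0}$ if $b$ has height one.

Fix a round $t$. Let $v_j$ be its ancestor at height $j$, and let $t$ lie under child number $i_j$ of $v_j$. Let $\xi\ge0$ have total mass at most one, and depend only on independent randomness and on the secret symbols used before round $t$. We claim that

$$\mathbf E[u^t\cdot\xi]\le L\,\mathbf E\Big[\sum_{j=1}^Hw_{v_j}\pi_{v_j}(\xi)\Big].\tag{5}$$

The quantities inside the two expectations are

$$u^t\cdot\xi=\sum_{j=1}^H\theta^{j-1}a_{v_j,i_j},\qquad\sum_{j=1}^Hw_{v_j}\pi_{v_j}=a_{v_1,0}+\sum_{j=2}^H\theta^{j-2}\big(a_{v_j,i_j}-a_{v_j,i_j+1}\big).$$

Symbol $i_1$ of $\sigma_{v_1}$ is first used in round $t$. Hence

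$$\mathbf E[a_{v_1,i_1}]=\mathbf E[a_{v_1,i_1-1}]/A\le L\,\mathbf E[a_{v_1,0}].$$

For $j\ge2$, symbol $i_j+1$ of $\sigma_{v_j}$ either does not exist or has not yet been used. Hence $\mathbf E[a_{v_j,i_j+1}]\le\mathbf E[a_{v_j,i_j}]/A$, and so

$$\theta^{j-1}\mathbf E[a_{v_j,i_j}]\le L\,\theta^{j-2}\,\mathbf E[a_{v_j,i_j}-a_{v_j,i_j+1}].$$

Adding these inequalities proves (5).

Taking $\xi=x^t$ gives $\mathbf E[u^t\cdot x^t]\le L\,\mathbf E[u^t\cdot Sx^t]$. Let $e$ be the vertex of the root's champion, which earns $\theta^{H-1}$ in every round. The $L$-deviation $\phi(x)=LSx+(1-L)e$ then gains at least $(1-L)\theta^{H-1}$ per round in expectation. Some choice of the secrets does at least as well as the average. ∎

The deviation in this proof has the form used in Theorem 3, so the lower bound applies to that guarantee too.

**Corollary 2** *Let $m=\ln(1/\epsilon)/\ln(1/L)$. Suppose that $N$ is large, $\min\{L,1-L\}\ge1/\ln N$, $\epsilon\le(1-L)^2$, and $1\le m\le\sqrt{\ln N}$. Then the number of rounds needed with $N$ experts is*

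$$(\ln N)^{\Theta(m)},$$

*with absolute constants in the exponent.*

**Proof:** For the upper bound, take $M=\lceil K^2/(\sqrt L-L)^2\rceil=O(\ln^4N)$ in Theorem 1, so that $r\le\sqrt L$. The hypotheses imply $\epsilon<1/2$. With $H=\lceil4m\rceil$, the average regret is at most $2\epsilon^2\le\epsilon$.

For the lower bound, take

$$A=\Big\lceil\frac1{L(1-L)}\Big\rceil,\qquad M=\Big\lfloor\frac{\ln N}{2\ln A}\Big\rfloor,\qquad H=\lceil m/4\rceil.$$

Then $\theta\ge L^2$. For large $N$ we have $M\ge\sqrt{\ln N}$, and both $A^M$ and $M^H$ are at most $\sqrt N$. Finally, $(1-L)\theta^{H-1}>(1-L)\sqrt\epsilon\ge\epsilon$. By Theorem 5, more than $M^H\ge(\ln N)^{m/8}$ rounds are needed. ∎

### 4.2 Norms in Dimension $n$

Theorem 5 uses a space of very high dimension. The construction can be compressed, at the price of making the deviation nonlinear.

**Theorem 6** *Fix $0<L<1$. Let $n$ be sufficiently large and let $n^{-1/10}\le\epsilon\le1/16$. There is a polytope $F$ in a normed space of dimension at most $n$, with $D=G=2$, for which the number of rounds needed is $n^{\Omega(\log1/\epsilon)}$.*

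This matches the last row of the table in Section 2.2. In particular, no algorithm learns contractions in $\mathrm{poly}(n,1/\epsilon)$ rounds for every norm. Appendix C contains the proof.

## 5 Related Work

Regret against a class of deviations was formalized by Greenwald and Jafari [14], and studied on convex sets in [13, 15, 23]. Blum and Mansour [4] obtain swap regret bounds polynomial in the number of actions. Discretizing a convex set leads to rates whose exponent degrades with the dimension [12]. Polynomial rates are known for linear and low-degree deviations [2, 8, 25], with bounds that depend on the number of parameters. Hazan and Kale [15] connect no-regret algorithms to fixed points, and part 3 of Theorem 2 is an instance of that connection.

A second line of work asks what gradient descent and mirror descent already guarantee. Ahunbay [1], Cai et al. [5], and Soleymani, Farina and Jaillet [21] show that they control deviations generated by a potential, and [1, 21] identify circulation as the obstruction. The example in Section 2 is of this kind. Contractions need not have a potential, and maps with a potential need not contract, so the two classes are incomparable.

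The closest earlier algorithms are those of Dagan et al. [7] and Peng and Rubinstein [19]. From them we take the tree of learners at different time scales. We also take the idea that a faster learner can compete with a deviation applied to a slower one. Their learners run separately and are mixed at random, and the errors of the levels are averaged. Ours are coupled through anchors and only the fastest one plays, so the algorithm is deterministic and the errors multiply.

Inequality (3) is the standard analysis of regularized dual averaging [24]. Passing the gradient of a regularized inner problem to an outer learner is used in meta-learning [10]. The link between regularizers, martingales and regret is due to Pisier [20] and to Srebro, Sridharan and Tewari [22].

The lower bounds for swap regret in [7, 19] also use a tree of time intervals in which actions reveal the time. Compressing such an instance with nearly orthogonal vectors is due to Daskalakis et al. [9]. In Theorem 6 we must in addition keep the deviation a contraction after compression.

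## 6 Conclusions and Future Work

Wherever mirror descent learns to compete with constants, nested copies of it learn to compete with all contractions at a polynomial rate. The degree of the polynomial grows logarithmically with the quality $K$ of the regularizer, and this dependence is optimal.

Several questions remain. Our lower bounds concern the simplex and a specially built norm, and we have not tried to optimize the exponent for any particular space. The cube with the maximum norm is an interesting case: we do not know whether it requires $n^{\Omega(\log1/\epsilon)}$ rounds. The algorithm is also tuned to $L$, and it would be useful to attain the bound for all $L$ at once.

## A Proof of the Characterization

**Proof (of Theorem 2):** *Part 1.* A superreflexive space is reflexive. By Pisier's theorem [20], there are $q\ge2$, a constant $C$, and a norm $|\cdot|$ with $\|x\|\le|x|\le C\|x\|$ such that

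$$\Big|\frac{x+x'}2\Big|^q+\Big\|\frac{x-x'}2\Big\|^q\le\frac{|x|^q+|x'|^q}2.$$

If $\xi$ is a subgradient of $|\cdot|^q$ at $x$, the first term is at least $|x|^q+\xi\cdot(x'-x)/2$. Therefore

$$|x'|^q\ge|x|^q+\xi\cdot(x'-x)+2^{1-q}\|x'-x\|^q.$$

So $\psi=2^{q-1}|\cdot|^q/q$ is a $(q,2C)$-regularizer, and Corollary 1 handles $L<1$.

Now let $\phi$ be a $1$-deviation, and put $\kappa=4q(\ln\ln T)^2/\ln T$. The map $(1-\kappa)\phi+\kappa x^1$ is a $(1-\kappa)$-deviation within distance $\kappa D$ of $\phi$. Apply Corollary 1, whose proof also bounds the linearized regret, with $L=1-\kappa$. For large $T$ we have $\ln M\le2q\ln\ln T$, so $T^{-c}\le1/\ln T$. The regret against $\phi$ is at most $(\kappa+4/\ln T)DGT$.

*Part 2.* By James's theorem [16], if $X$ is not superreflexive then for every $m$ there are $z_1,\dots,z_m\in B$ and functionals $f_1,\dots,f_m$ of norm at most one such that $f_j\cdot z_i=1/2$ for $j\le i$ and $f_j\cdot z_i=0$ for $j>i$.

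Take $m=2^T$ and perform a random binary search on the indices. In each round, let $j$ be the first index in the upper half of the current interval. With probability $1/2$ use the cost $-f_j$ and keep the upper half. Otherwise use the cost $f_j$ and keep the lower half. Every algorithm has expected cost zero, while the surviving point $z_i$ has expected cost $-T/4$.

*Part 3.* Lin and Sternfeld [17] show that a noncompact closed convex subset of a Banach space has a Lipschitz self-map $f$ with $\delta=\inf_x\|x-f(x)\|>0$. Apply this to $B$. For small $a>0$, the map $\phi(x)=(1-a)x+af(x)$ is an $L$-deviation. Against a deterministic algorithm, choose $g^t$ of norm one with $g^t\cdot(x^t-\phi(x^t))=\|x^t-\phi(x^t)\|$. The regret is at least $a\delta T$. ∎

## B Proof for Metric Spaces

**Proof (of Theorem 4):** Let $X$ be the space of vectors in $\mathbb R^A$ whose entries sum to zero, with the transportation norm. Let $F$ be the simplex, translated so that one vertex is the origin. Its diameter is at most $D$, and a $G$-Lipschitz cost has dual norm at most $G$. An $L$-contracting kernel is an $L$-deviation, as one sees by applying it to each pair in an optimal transport plan.

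It remains to find a regularizer. We use the embedding of [6]. By [11], there is a distribution over tree metrics $d'\ge d$ with $\mathbf E[d']\le C\ln N\cdot d$. Each tree can be taken to have fewer than $2N$ edges, and by Carathéodory's theorem $N^2$ trees suffice.

Define a linear map $\Theta$ with one coordinate for each edge of each tree. That coordinate is the product of the tree's probability, the edge's length, and the total of $x$ on one fixed side of the edge. Then $\|\Theta x\|_1$ is the expected transportation norm of $x$ in the trees, so

$$\|x\|\le\|\Theta x\|_1\le C\ln N\,\|x\|.$$

Compose $\Theta$ with the $\ell_1$ regularizer of Section 2.2, in dimension at most $2N^3$. The result is a $(2,K)$-regularizer on $X$ with $K=O(\ln^{3/2}N)$. Now apply (4). ∎

## C Proof of the Lower Bound in Dimension $n$

**Proof (of Theorem 6):** We use the construction of Theorem 5 with $L/2$ in place of $L$. Thus $A=\lceil2/L\rceil$ and $\theta=\frac L2(1-1/A)$. Let $M=\lfloor n^{1/10}\rfloor$. Let $H$ be the largest integer for which $w:=\theta^{H-1}>4\epsilon$. Then $H=\Theta(\log1/\epsilon)$ and $w\ge1/M$, and $H\le M$ for large $n$. Put

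$$\tau=\frac w{12H},\qquad\nu=\frac\tau{12}.$$

*The space.* Take one unit vector in $\mathbb R^n$ for each pair consisting of an internal node and a string of length at most $M$. We require all pairwise inner products to be at most $\nu/(M+1)$ in absolute value. There are at most $M^HA^{M+1}$ vectors. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability once $n\ge C M^7\ln M$. This holds for large $n$.

For an expert $e=(v,\sigma)$, let $z_e$ be the sum of the $M+1$ vectors belonging to $v$ and the prefixes of $\sigma$. Write $Z\xi=\sum_e\xi_ez_e$. On the span of the $z_e$, define

$$\|x\|=\min\{\|\xi\|_1:Z\xi=x\},\qquad F=\{Z\xi:\xi\ge0,\ \|\xi\|_1\le1\}.$$

The diameter of $F$ is at most $2$. Neither the norm nor $F$ depends on the secrets.

*The utilities.* Let $y_{v,i}$ be the vector belonging to $v$ and the first $i$ symbols of $\sigma_v$, and let $y_{v,M+1}=0$. For every $\xi$,

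$$|y_{v,i}\cdot Z\xi-a_{v,i}(\xi)|\le\nu\|\xi\|_1.$$

In round $t$ use the utility vector $\hat u^t=\sum_jw_{v_j}y_{v_j,i_j}$. It involves the same secret symbols as $u^t$, and

$$|\hat u^t\cdot Z\xi-u^t\cdot\xi|\le H\nu\|\xi\|_1.\tag{6}$$

In particular, its dual norm is at most $2$.

*The deviation.* Each $\pi_b$ is a signed sum of at most three of the $a_{v,i}$. Let $f_b$ be the corresponding signed sum of the $y_{v,i}$. Then

$$|f_b\cdot Z\xi-\pi_b(\xi)|\le\frac\tau4\|\xi\|_1,\qquad\sum_b|\pi_b(\xi)|\le\|\xi\|_1.\tag{7}$$

Let $z_b$ be the vector of the champion of $b$, and define

$$\hat S(x)=\sum_b\max\{f_b\cdot x-\tau,\,0\}\;z_b.$$

Suppose $x=Z\xi$ with $\xi\ge0$ and $\|\xi\|_1\le1$. By (7), the coefficient of $z_b$ lies between $\pi_b(\xi)-2\tau$ and $\pi_b(\xi)$. Hence $\hat S(x)\in F$. A nonzero coefficient forces $\pi_b(\xi)>\tau/2$, so at most $2/\tau$ coefficients are nonzero.

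Given $x,x'\in F$, write $x-x'=Z\zeta$ with $\|\zeta\|_1=\|x-x'\|$. At most $4/\tau$ nodes have a nonzero coefficient at $x$ or at $x'$. Summing over these nodes and using (7),

$$\|\hat S(x)-\hat S(x')\|\le\sum_b|f_b\cdot Z\zeta|\le\Big(1+\frac4\tau\cdot\frac\tau4\Big)\|\zeta\|_1=2\|x-x'\|.$$

Therefore $\phi(x)=\frac L2\hat S(x)+(1-\frac L2)z_{\rm root}$ is an $L$-deviation.

*The regret.* Write $x^t=Z\xi^t$, where $\xi^t\ge0$ has mass at most one and is a fixed measurable function of $x^t$. Under $u^t$, only the champions of ancestors of $t$ have nonzero utility among the champions. By (6) and the bounds on the coefficients,

$$\begin{aligned}\hat u^t\cdot\hat S(x^t)&\ge\sum_jw_{v_j}\pi_{v_j}(\xi^t)-2H\tau-H\nu,\\\hat u^t\cdot z_{\rm root}&\ge w-H\nu,\\\hat u^t\cdot x^t&\le u^t\cdot\xi^t+H\nu.\end{aligned}$$

Inequality (5) applies to $\xi^t$, with $L/2$ in place of $L$. It follows that

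$$\mathbf E\big[\hat u^t\cdot(\phi(x^t)-x^t)\big]\ge\Big(1-\frac L2\Big)w-2H\tau-2H\nu\ge\frac w2-3H\tau=\frac w4>\epsilon.$$

This holds in every round $t\le M^H$. So more than $M^H=n^{\Omega(\log1/\epsilon)}$ rounds are needed. ∎
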